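# Optimal rates for the Weibull tail index under smoothness: a quasi-analytic threshold and exact constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a Weibull type distribution with tail index $\theta$, and let $\theta+\eta(t)$ be the slope of its Weibull quantile plot at tail probability $e^{-t}$. If one only knows that $|\eta|\le b$, the minimax rate for $\theta$ is $b(\log n)$. We find the minimax rate when moreover $|(t\,d/dt)^k\eta|\le M_kb$, for every sequence such that $M_k/k!$ is log-convex. It is
$$b\Big(\log n\cdot\exp\Big\{\frac2\pi\sum_{k\le\log n}\frac{M_{k-1}}{M_k}\Big\}\Big).$$
For $b$ of power type, bias reduction therefore improves the rate if and only if the class is quasi-analytic. The rate is attained by an explicit kernel estimator that does not depend on $b$. We also obtain the optimal rate when the smoothness assumption holds only approximately, and an estimator that adapts to the degree of misspecification. For holomorphic $\eta$ we compute the exact minimax constant, which is the reciprocal of the norm of a fractional integration operator.

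**Keywords:** Weibull tail index; Minimax rates; Bias reduction; Kernel-type estimators; Denjoy–Carleman classes; Exact constants.

**MSC2020 Subject Classification:** primary 62G32, 62G20; secondary 62C20, 26E10, 30E05.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent positive random variables whose distribution function $F=1-e^{-H}$ is of Weibull type:
$$H^{\leftarrow}(t)=t^\theta\ell(t),\qquad \theta>0,\quad \ell\text{ slowly varying}.$$
Put $\eta(t)=t\ell'(t)/\ell(t)$. The sample reveals the local index $\theta+\eta(t)$ for $t$ up to about $\log n$, and the task is to estimate its limit $\theta$. Classical estimators are averages of log-spacings of upper order statistics; see Girard [2004] and Gardes and Girard [2008].

Building on Beirlant et al. [2006], Mercadier and Soulier [2011] showed that the exact minimax rate under the assumption $|\eta|\le b$ is $b(\log n)$. They found their data-driven estimator strongly biased and its confidence interval too wide to be of use. They called for better methods that remain semiparametric, since a parametric model such as that of Asimit et al. [2010] may be misspecified.

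There is room for improvement, because their least favourable $\eta$ jumps at $\log n$, whereas $\eta$ is very smooth for the usual distributions. Bias reduction has been much studied; see Diebolt et al. [2008] and the comparison in Henriques-Rodrigues et al. [2023]. These works give limit theorems for a fixed $F$ under a second-order condition. To our knowledge, the minimax rate was not known for any smoothness class, and neither was the amount of smoothness needed to beat $b(\log n)$.

We settle both questions for the whole scale of regular Denjoy–Carleman classes, from no smoothness to analyticity, allowing also a rough perturbation of $\eta$. Section 2 gives the lower bound and Section 3 a kernel estimator that matches it. Neither finitely many derivatives nor Gevrey smoothness changes the rate. Quasi-analyticity does. For instance, on an infinite-dimensional class containing the half-normal and gamma laws, the error drops from $\log\log n/\log n$ to $O((\log n)^{-4+\epsilon})$. Section 4 gives the exact constant and shortest confidence intervals in the holomorphic case. Section 5 deals with adaptation. All results are asymptotic, and we make no claim about moderate sample sizes.

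Several ingredients have a history in analysis. Bang [1953] showed that partial sums of $M_{k-1}/M_k$ govern the propagation of smallness, and the constant $2/\pi$ appears in the work of Hirschman [1950] on zeros of quasi-analytic functions. See Nazarov et al. [2004] for both, and Matsaev and Sodin [2002] for flat functions. Our problem exponentiates the propagation distance, so we need that distance from both sides up to an additive constant. We prove this directly. Extrapolation of analytic functions from noisy data was studied by Ibragimov [2007], Demanet and Townsend [2019], Trefethen [2020] and, with weighted potential theory, Batenkov et al. [2019]. These papers concern values at a finite distance, while $\theta$ is a limit at infinity.

## 2 Lower bound

Throughout, $L=\log n$. We work on the logarithmic scale and set
$$q(s)=\log H^{\leftarrow}(e^s),\qquad \varphi(s)=\eta(e^s).$$
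Fix $0<\theta_1<\theta_2$ and $s_0\ge0$. In all the classes below, $\theta\in[\theta_1,\theta_2]$ and $q$ is locally absolutely continuous on $[s_0,\infty)$, with $q'=\theta+\varphi$. Nothing is assumed about $q$ below $s_0$. A class is specified by three objects.

- An envelope $b:[1,\infty)\to(0,\infty)$, nonincreasing and tending to $0$, with $\sup_x b(x)/b(2x)<\infty$.
- Bounds $M_0=1$ and $M_k=k!/(h_1\cdots h_k)\in(0,\infty]$, where $h_1\ge h_2\ge\dots\ge0$. This is the usual regularity condition that $M_k/k!$ be log-convex.
- A nondecreasing function $\nu:[1,\infty)\to[0,\infty]$ with $\nu(2x)\le2\nu(x)$. It measures how accurately the smoothness assumption holds.

Let $\mathcal L(b)$ be the class of distributions with $|\varphi(s)|\le b(e^s)$ for $s\ge s_0$. This is essentially the class of Mercadier and Soulier. Let $\mathcal S(b,M)$ be the class defined by
$$|\varphi^{(k)}(s)|\le M_k\,b(e^s),\qquad s\ge s_0,\quad\text{for all }k\ge0\text{ with }M_k<\infty,\tag{1}$$
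where derivatives are understood in the weak sense. Let $\mathcal S(b,M,\nu)$ be the class where $\varphi=\varphi_1+\varphi_2$, the function $\varphi_1$ satisfies (1), and
$$|\varphi_2(s)|\le b(e^s)\,e^{-\nu(e^s)},\qquad s\ge s_0.$$
The choice $\nu\equiv\infty$ gives $\mathcal S(b,M)$. The choice $\nu\equiv0$ gives a class containing $\mathcal L(b)$.

Note that $h_k/k=M_{k-1}/M_k$ whenever $M_{k-1}$ is finite. Define
$$\Lambda(x)=\frac2\pi\sum_{1\le k\le x}\frac{h_k}{k},\qquad T_n=T_n(\nu)=L\exp\{\Lambda(L\wedge\nu(L))\}.\tag{2}$$

**Theorem 2.1.** *There is $c>0$ such that, for every $\nu$ and all large $n$, there exist $F_{0,n}\in\mathcal L(be^{-\nu})$ and $F_{1,n}\in\mathcal S(b,M)$ with the following properties. Their tail indices differ by at least $2c\,b(T_n)$, and the laws of their $n$-samples are at total variation distance at most $3/n$. Consequently*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{F\in\mathcal S(b,M,\nu)}\mathbb P_F\big(|\hat\theta_n-\theta|\ge c\,b(T_n)\big)\ge\frac12 .$$

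In the examples, $\alpha>0$ and $\beta=2\alpha/\pi$.

*Example 1.* For finitely many derivatives, or for a Gevrey class $M_k=(k!)^\sigma$ with $\sigma>1$, we have $T_n\asymp\log n$.

*Example 2.* For the Denjoy class $h_k=\alpha/\log(k+1)$ with $\nu\equiv\infty$, we have $T_n\asymp\log n\,(\log\log n)^\beta$.

*Example 3.* For the analytic class $M_k=k!/\alpha^k$ with $\nu\equiv\infty$, we have $T_n\asymp(\log n)^{1+\beta}$. An exponentially small perturbation, $\nu(x)=cx$, leaves this unchanged. If $\nu(x)=x^v$ with $0<v<1$, then $T_n\asymp(\log n)^{1+v\beta}$. If $\nu(x)=c\log(2x)$, then $T_n\asymp\log n\,(\log\log n)^\beta$.

## 3 Kernel estimates of growing order

Let $D$ denote differentiation, and put
$$a_j=\frac{2h_j}{\pi j}\,e^{-1/\sqrt j},\qquad P_N(D)=\prod_{j=1}^N(1+a_jD).$$
Let $\psi_N$ be the density of $\frac12U_0+\frac1{2(N+1)}(U_1+\dots+U_{N+1})$, where the $U_i$ are independent and uniform on $[0,1]$. The kernel $K_N=P_N(-D)\psi_N$ is Lipschitz, is supported in $[0,1]$ and has integral one. With $u_n=\log(L/6)$ and the order statistics $X_{1,n}\le\dots\le X_{n,n}$, define
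$$\hat\theta_{n,N}=\sum_{i=1}^{n-1}K_N\Big(\log\log\frac ni-u_n\Big)\big\{\log X_{n-i+1,n}-\log X_{n-i,n}\big\}.\tag{3}$$
Finally let
$$\kappa=1+\log(1+6h_1),\qquad N_n(\nu)=\Big\lfloor\frac{L\wedge\nu(L)}{16\kappa}\Big\rfloor,\qquad r_{n,N}=b\big(Le^{\Lambda(N)}\big).$$

**Theorem 3.1.** *There are constants $C_0,C_1,n_0$ such that, for $n\ge n_0$, every $\nu$ and every $F\in\mathcal S(b,M,\nu)$,*
$$\mathbb P_F\big(|\hat\theta_{n,N}-\theta|\le C_0\,r_{n,N}\ \text{ for all }0\le N\le N_n(\nu)\big)\ge1-\frac1n,$$
*and $r_{n,N_n(\nu)}\le C_1b(T_n)$.*

The quantity $b(T_n)$ is bounded below by a negative power of $L$. Truncating the estimator to $[\theta_1,\theta_2]$ and using Theorem 2.1, we obtain the main result.

**Corollary 3.2.** *We have*
$$\inf_{\hat\theta_n}\ \sup_{F\in\mathcal S(b,M,\nu)}\mathbb E_F|\hat\theta_n-\theta|\ \asymp\ b(T_n).$$
*If $b$ is regularly varying with negative index, this risk is $o(b(\log n))$ if and only if $\sum_kh_k/k=\infty$ and $\nu(x)\to\infty$.*

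By the Denjoy–Carleman theorem, divergence of the series means that the class (1) is quasi-analytic.

*Remark 1.* The estimator $\hat\theta_{n,N_n(\nu)}$ does not involve $b$. It is rate optimal for all envelopes simultaneously, and no sample fraction has to be selected.

*Remark 2.* The factor $1+a_jD$ is the Richardson step that would remove a bias proportional to $t^{-1/a_j}$. Applied to a bias $t^{-\rho}$, it merely multiplies it by $1-\rho a_j$. The sample can bear about $\log n$ such steps, and the product of the gains tends to zero when $\sum a_j=\infty$.

## 4 Exact constant and confidence intervals

Let $\mathcal A(b,\alpha)$ be the class of distributions for which $\varphi$ has a holomorphic extension satisfying
$$|\varphi(s)|\le b(e^{\operatorname{Re}s}),\qquad \operatorname{Re}s>s_0,\quad|\operatorname{Im}s|<\alpha.\tag{4}$$
This is the condition $|\eta|\le b$, imposed on a sector instead of a half-line. By Cauchy's inequalities, after increasing $s_0$ by $\alpha$, this class is contained in $\mathcal S(Cb,M)$ with $M_k=k!/\alpha^k$.

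*Example 4.* For the gamma law with shape $a$, we have $H(x)=x-(a-1)\log x+\log\Gamma(a)+O(1/x)$ in closed subsectors of $|\arg x|<3\pi/2$ [Olver et al., 2010, §8.11]. Hence $\log H(e^y)=y+O(|y|e^{-\operatorname{Re}y})$ on the corresponding half-strips. Inverting and differentiating on narrower half-strips gives (4) for any $\alpha<3\pi/2$, with $b(x)=C(1+\log x)/x$ and $s_0$ large. The same holds for the half-normal law, since $X^2/2$ is then gamma distributed. With $\alpha$ close to $3\pi/2$, the error of (3) is $O((\log n)^{-4+\epsilon})$ uniformly on this class.

*Example 5.* No expansion of $\eta$ is required. The function $\eta(t)=t^{-\rho}\cos\sqrt{\log t}$ satisfies (4) for every $\alpha$, with $b(x)=Cx^{-\rho}$, although $|\eta|$ is not regularly varying.

Define
$$\hat q_n(\log t)=\log X_{n-\lfloor ne^{-t}\rfloor,n},\qquad \Delta_n(t)=Le^{(t-L)/2},\qquad t_1=1+\max\{e^{s_0},\theta_2+2b(1)\}.$$
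Let $\Theta_n$ be the set of $\tilde\theta\in[\theta_1,\theta_2]$ for which there is a real function $\tilde q$ such that $\tilde q'-\tilde\theta$ satisfies (4) and
$$|\tilde q(\log t)-\hat q_n(\log t)|\le\Delta_n(t),\qquad t_1\le t\le L-2\log L.\tag{5}$$
By convexity, $\Theta_n$ is an interval, possibly empty. By Montel's theorem its graph is closed, so its endpoints are measurable. Put
$$\beta=\frac{2\alpha}\pi,\qquad I_\beta=\frac2\pi\int_0^{\pi/2}\sin^\beta x\,dx,\qquad \tau_n=I_\beta\Big(\frac{\beta}{\pi(1+\beta)}\Big)^{\beta}(\log n)^{1+\beta}.$$
Let $\|V^\gamma\|$ be the norm on $L^2(0,1)$ of the operator $V^\gamma f(x)=\Gamma(\gamma)^{-1}\int_0^x(x-y)^{\gamma-1}f(y)\,dy$.

**Theorem 4.1.** *If $b$ is regularly varying with index $-\rho<0$, then*
$$\inf_{\hat\theta_n}\ \sup_{F\in\mathcal A(b,\alpha)}\mathbb E_F|\hat\theta_n-\theta|\ \sim\ \frac{b(\tau_n)}{\|V^{\rho\beta}\|}.\tag{6}$$
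*The midpoint of $\Theta_n$ attains this risk. For large $n$, the interval $\Theta_n$ covers $\theta$ with probability at least $1-1/n$ on $\mathcal A(b,\alpha)$. Its half-length is at most $(1+o(1))\,b(\tau_n)/\|V^{\rho\beta}\|$, uniformly over samples. No interval whose minimal coverage has lower limit above $1/2$ satisfies such a bound with a smaller constant.*

*Example 6.* Take $b(x)=1/x$ and $\alpha=\pi/2$. Then $\tau_n=(\log n)^2/\pi^2$ and $\|V^1\|=2/\pi$. The minimax risk is equivalent to $\pi^3/(2\log^2n)$, against $1/\log n$ on $\mathcal L(b)$.

*Remark 3.* As $\alpha\to0$, we have $\tau_n\to\log n$ and $\|V^{\rho\beta}\|\to1$. The right-hand side of (6) then reduces to the exact rate of Mercadier and Soulier.

## 5 Data driven choice of the order

A kernel of high order amplifies any rough component of $\eta$. If the smoothness assumption is in doubt, $N$ should therefore be chosen from the data. We use the method of Lepski [1990], which Drees and Kaufmann [1998] and Mercadier and Soulier [2011] applied to the sample fraction.

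Let $\hat N$ be the largest $N\le N_n(\infty)$ such that the intervals
$$[\hat\theta_{n,j}-C_0r_{n,j},\ \hat\theta_{n,j}+C_0r_{n,j}],\qquad0\le j\le N,$$
have a common point. This rule does not involve $\nu$.

**Theorem 5.1.** *For $n\ge n_0$, every $\nu$ and every $F\in\mathcal S(b,M,\nu)$,*
$$\mathbb P_F\big(|\hat\theta_{n,\hat N}-\theta|\le3C_0C_1\,b(T_n(\nu))\big)\ge1-1/n.$$

One estimator is thus rate optimal at every level of misspecification. In particular, it keeps the rate $b(\log n)$ on all of $\mathcal L(b)$.

We can adapt to $b$ when $\nu$ is given, and to $\nu$ when $b$ is given. The next result shows that one cannot in general adapt to both.

**Proposition 5.2.** *Suppose that $\tilde\theta_n-\theta=o_P(b(T_n(\nu)))$ uniformly on $\mathcal L(be^{-\nu})$. Then, with $c$ as in Theorem 2.1,*
$$\sup_{F\in\mathcal S(b,M)}\mathbb P_F\big(|\tilde\theta_n-\theta|\ge c\,b(T_n(\nu))\big)\to1.$$

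*Example 7.* Take $b(x)=x^{-\rho}$, $M_k=k!/\alpha^k$ and $\nu(x)=(\rho'-\rho)\log(2x)$ with $\rho'>\rho$. An estimator that is rate optimal on $\mathcal L(x^{-\rho'})$ cannot beat $(\log n)^{-\rho}(\log\log n)^{-\rho\beta}$ on $\mathcal S(b,M)$. The minimax rate on that class is $(\log n)^{-\rho(1+\beta)}$.

## 6 Proofs

Theorem 2.1 uses a sum of independent exponential variables, and Theorem 3.1 uses the differential operator that inverts convolution with such a sum. This pairing comes from Hirschman and Widder [1955]. Theorem 4.1 is reduced to a problem of optimal recovery, in the spirit of Donoho [1994], which we solve with a theorem of Sarason [1967].

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, $F$, $\nu$, $N$ or $k$. Write $B(s)=b(e^s)$. The assumptions on $b$ provide $\lambda_0>0$ such that
$$B(s')\le B(s)\le Ce^{\lambda_0(s'-s)}B(s'),\qquad0\le s\le s'.\tag{7}$$
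Let $e_k(x_j)$ be the $k$-th elementary symmetric function of a sequence $(x_j)_{j\ge1}$. Euler's product for $\sinh$ and the bounds $4^k/(2k+1)\le\binom{2k}k\le4^k$ give
$$\varepsilon_k:=e_k(j^{-2})=\frac{\pi^{2k}}{(2k+1)!},\qquad\frac1{2k+1}\le\Big(\frac2\pi\Big)^{2k}(k!)^2\varepsilon_k\le1.\tag{8}$$
This is where the constant $2/\pi$ in (2) comes from.

We represent the sample as $X_i=H^\leftarrow(E_i)$, with $E_i$ standard exponential. Then $\log X_i$ has the law of $q(Z)$, where $Z$ has density $p(s)=\exp(s-e^s)$.

**Lemma 6.1.** *For large $n$ there is an event $\Omega_n$ of probability at least $1-1/n$, depending only on the $E_i$, on which $\tilde q=q$ satisfies (5) for every $F\in\mathcal L(2b)$.*

*Proof.* Let $t$ be in the range of (5) and $i=\lfloor ne^{-t}\rfloor$. Then $i\ge L^2-1$ and $\hat q_n(\log t)=q(\log E_{n-i,n})$. Put $\delta_i=L/(4\sqrt i)\le1/2$. The number of $E_j$ exceeding $\log(n/i)\pm\delta_i$ is binomial with mean $ie^{\mp\delta_i}$. Chernoff's bounds give
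$$\mathbb P\big(|E_{n-i,n}-\log(n/i)|>\delta_i\big)\le2e^{-cL^2}.$$
By a union bound over $i$, with probability at least $1-1/n$ we have, for all such $t$,
$$|E_{n-i,n}-t|\le\delta_i+1/i\le\Delta_n(t)\le1.$$
It remains to note that $t\mapsto q(\log t)$ is $1$-Lipschitz on $[t_1-1,\infty)$. $\square$

### 6.1 Proof of Theorem 2.1

We construct a smooth step that obeys the derivative bounds and has a very light left tail.

**Lemma 6.2.** *Suppose that all $h_k$ are positive. There are numbers $0<c_j\le C/j$ such that, for all $N\ge1$ and $k\ge0$,*
$$\sum_{j\le N}c_j\le\Lambda(N)+C,\qquad e_k(c_j^2)\ge cM_k^{-2}.$$

*Proof.* Put $d_K=h_K-h_{K+1}$ and $d_\infty=\lim_kh_k$, so that $h_j=\sum_{j\le K\le\infty}d_K$. Define $v_\infty\equiv1$ and
$$v_K(j)=e^{4\min(j/K,1)}\min(1,K/j),\qquad g_j=e^{1/\sqrt j}\sum_{1\le K\le\infty}d_Kv_K(j),\qquad c_j=\frac{2g_j}{\pi j}.$$
The $g_j$ are bounded by $e^5h_1$. For each $K$, the series $\sum_j\{v_K(j)-\mathbf 1_{j\le K}\}/j$ has nonnegative terms and sum at most $2e^4$. Since $\sum_j(e^{1/\sqrt j}-1)/j<\infty$, the first inequality follows.

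For the second, fix $k\ge1$. Draw a $k$-element set $J$ of positive integers with probability $\varepsilon_k^{-1}\prod_{j\in J}j^{-2}$, and let $I$ be a uniformly chosen element of $J$. By (8), $\varepsilon_{k-1}/\varepsilon_k\le k^2$. Hence
$$\mathbb P(I=j)\le\min(1/k,\,k/j^2),\qquad\mathbb P(I>x)\le2k/x\quad(x\ge1).$$
For $k\le K<\infty$, these bounds give
$$\mathbb E\min(I/K,1)\ge\frac k{2K},\qquad\mathbb E\log^+(I/K)=\int_K^\infty\mathbb P(I>x)\frac{dx}x\le\frac{2k}K,$$
so $\mathbb E\log v_K(I)\ge0$. For $K<k$ we have $v_K\ge(K/k)v_k$. In all cases, $\exp\mathbb E\log v_K(I)\ge\min(1,K/k)$.

The geometric mean $Y\mapsto\exp\mathbb E\log Y$ is superadditive on positive random variables. Therefore
$$\exp\mathbb E\log\sum_Kd_Kv_K(I)\ge\sum_Kd_K\min(1,K/k)=\frac{h_1+\dots+h_k}k\ge(h_1\cdots h_k)^{1/k}.$$
Also $\mathbb EI^{-1/2}\ge\mathbb P(I\le4k)/(2\sqrt k)\ge1/(4\sqrt k)$. By Jensen's inequality,
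$$e_k(g_j^2/j^2)=\varepsilon_k\,\mathbb E\prod_{j\in J}g_j^2\ge\varepsilon_k\exp(2k\,\mathbb E\log g_I)\ge\varepsilon_ke^{\sqrt k/2}(h_1\cdots h_k)^2.$$
Now (8) yields $e_k(c_j^2)M_k^2\ge e^{\sqrt k/2}/(2k+1)\ge c$. $\square$

**Lemma 6.3.** *There are a smooth distribution function $\Phi$ on $\mathbb R$ and a constant $C_2$ such that*
$$|(1-\Phi)^{(k)}(y)|\le C_2M_k\min(1,e^{-\lambda_0y}),\qquad k\ge0,\ y\in\mathbb R,\tag{9}$$
$$\Phi(-\Lambda(N)-C_2-y)\le e^{-Ny},\qquad N=1,2,\dots,\ y\ge0.\tag{10}$$

*Proof.* Replacing $h_k$ by $h_k+1/k$ decreases $M_k$ and changes $\Lambda$ by a bounded amount. We may thus assume $h_k>0$. Take $c_j$ from Lemma 6.2 and replace it by $\min\{c_j,1/(4\lambda_0)\}$. Only finitely many terms change, so the conclusions of that lemma still hold.

Let $\Phi$ be the distribution function of
$$Y=Y_0+\sum_{j\ge1}c_j(Y_j-1),$$
where the $Y_j$ are independent, $Y_0$ has the triangular density on $[-1,1]$, and the others are standard exponential.

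Let $z=x+i\xi$ with $x\in\{0,\lambda_0\}$. We have $|1-c_jz|^2\ge(1-2c_jx)(1+c_j^2|z|^2)$, and the product $\prod_je^{-2c_jx}/(1-2c_jx)$ converges because $\sum c_j^2<\infty$. Hence, for $k\ge1$,
$$|z|^{k-1}|\mathbb Ee^{zY}|\le\frac{C|z|^{k-1}}{1+\xi^2}\prod_j(1+c_j^2|z|^2)^{-1/2}\le\frac{C\,e_{k-1}(c_j^2)^{-1/2}}{1+\xi^2}\le\frac{CM_k}{1+\xi^2}.$$
The last step uses $M_{k-1}\le h_1M_k$. The inversion formula $\Phi^{(k)}(y)=\frac1{2\pi}\int(-z)^{k-1}e^{-zy}\,\mathbb Ee^{zY}d\xi$ gives (9) for $k\ge1$. Markov's inequality gives it for $k=0$.

Next,
$$\log\mathbb Ee^{-NY}\le N+\sum_j\{Nc_j-\log(1+Nc_j)\}\le N+N\sum_{j\le N}c_j+\frac{N^2}2\sum_{j>N}c_j^2\le N\{\Lambda(N)+C\}.$$
Markov's inequality now gives (10). $\square$

We can now prove the theorem. Fix $\theta_0\in(\theta_1,\theta_2)$ and a small $c_0\in(0,1)$, and put
$$N=\lfloor L\wedge\nu(L)\rfloor+1,\qquad S=\log(2L)+\Lambda(N)+C_2+2,\qquad\delta=c_0B(S).$$
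Then $S=\log T_n+O(1)$, so $\delta\asymp b(T_n)$. Define $F_{1,n}$ by
$$q_1(s)=\theta_0s+\delta\int_{-\infty}^s\Phi(y-S)\,dy.$$
Its index is $\theta_0+\delta$, and its function $\varphi$ is $-\delta\{1-\Phi(s-S)\}$. By (7) and (9), $F_{1,n}\in\mathcal S(b,M)$ if $c_0$ is small enough. By (10),
$$\Phi(s-S)\le e^{-2N}e^s/(2L),\qquad s\le\log(2L).\tag{11}$$

*Case $\nu(L)<L$.* Let $q_0=q_1$ on $(-\infty,\log(2L)]$, and continue $q_0$ linearly with slope $\theta_0$. The resulting distribution $F_{0,n}$ has index $\theta_0$. Since $2N\ge\nu(2L)$, (11) shows that $F_{0,n}\in\mathcal L(be^{-\nu})$. The two samples coincide unless some $E_i$ exceeds $2L$, which has probability at most $1/n$.

*Case $\nu(L)\ge L$.* Let $q_0(s)=\theta_0s$ and write $q_1(s)=\theta_0\{s+r(s)\}$. By (11), for large $n$ both $r$ and $r'$ lie in $[0,n^{-2}]$ on $(-\infty,\log(2L)]$. The density $\tilde p$ of $Z+r(Z)$ satisfies
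$$\tilde p(s+r(s))=\frac{p(s)}{1+r'(s)}\ge e^{-r(s)-r'(s)}\,p(s+r(s)).$$
Thus $\tilde p\ge(1-2n^{-2})p$ on $(-\infty,\log(2L)]$. Since $\mathbb P(Z>\log(2L))=n^{-2}$, we get $\int(p-\tilde p)^+\le3n^{-2}$. The distance between the $n$-samples is at most $3/n$.

In both cases the two distributions belong to $\mathcal S(b,M,\nu)$, and the minimax bound follows from the two-point argument. $\square$

### 6.2 Proof of Theorem 3.1

The next lemma shows that, as far as size is concerned, $P_N(D)$ acts like a translation by $\Lambda(N)$.

**Lemma 6.4.** *If $\varphi$ satisfies (1), then for all $u\ge s_0$ and $N\ge0$,*
$$\int_u^{u+1}|P_N(D)\varphi(s)|^2ds\le C\,B(u+\Lambda(N))^2.$$

*Proof.* Let $\lambda=2\lambda_0+1$ and $w(s)=1/\cosh(\lambda s)$. Then $|w'|\le\lambda w$ and $|w''|\le\lambda^2w$. For $0\le a\le h_1$, it follows that
$$w(s)\le e^{\lambda a}w(s-a),\qquad w(s)-aw'(s)\le e^{Ca^2}w(s-a),$$
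the second inequality by Taylor's formula.

Put $\|f\|_x^2=\int_u^\infty f(s)^2w(s-u-x)\,ds$. For a bounded Lipschitz $f$, expand $\|f+af'\|_x^2$ and integrate the term $a(f^2)'$ by parts. The boundary term is $-af(u)^2w(-x)\le0$. Hence
$$\|f+af'\|_x^2\le e^{Ca^2}\big\{\|f\|_{x+a}^2+a^2e^{\lambda a}\|f'\|_{x+a}^2\big\}.$$
Apply this to each nontrivial factor of $P_N(D)$ in turn. With $\sigma=a_1+\dots+a_N$, and since $\sum a_j^2<\infty$,
$$\|P_N(D)\varphi\|_0^2\le C\sum_{k\le N,\ M_k<\infty}e_k(a_j^2e^{\lambda a_j})\,\|\varphi^{(k)}\|_\sigma^2.\tag{12}$$
We have $0\le\Lambda(N)-\sigma\le C$. So (1), (7) and the choice of $\lambda$ give $\|\varphi^{(k)}\|_\sigma\le CM_kB(u+\Lambda(N))$.

For all $j$ beyond some $j_0$, we have $a_j^2e^{\lambda a_j}\le(2/\pi)^2h_j^2(j+1)^{-2}$. For $j\le j_0$ the same holds up to a constant factor. Since $(h_j)$ is nonincreasing, a product of $k$ of its terms with distinct indices is at most $h_1\cdots h_k$. Finally, $e_k((j+1)^{-2})\le\varepsilon_{k+1}$. Together with (8), these facts give
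$$e_k(a_j^2e^{\lambda a_j})M_k^2\le C\Big(\frac2\pi\Big)^{2k}(k!)^2\varepsilon_{k+1}\le\frac C{(k+1)^2}.$$
Summing in (12) and using $w\ge w(1)$ on $[0,1]$ proves the lemma. $\square$

We next bound the kernel. The density $\psi_N$ is bounded by $2$ and has a Lipschitz $N$-th derivative. Each of its $N+1$ narrow uniform factors has total variation $4(N+1)$. Thus $\|\psi_N^{(k)}\|_{L^1}\le\{4(N+1)\}^k$ for $k\le N+1$. For $1\le j\le N$ we have $1+4(N+1)a_j\le(1+6h_1)N/j$. Since $N^N/N!\le e^N$,
$$\|K_N\|_{L^1}\le e^{\kappa N},\qquad\|K_N'\|_{L^1}\le4(N+1)e^{\kappa N}.$$

The estimator (3) equals $\int K_N(s-u_n)\,d\hat q_n(s)$. Integration by parts gives
$$\begin{aligned}\hat\theta_{n,N}-\theta={}&\int\psi_N(s-u_n)P_N(D)\varphi_1(s)\,ds+\int K_N(s-u_n)\varphi_2(s)\,ds\\&-\int K_N'(s-u_n)\{\hat q_n(s)-q(s)\}\,ds.\end{aligned}$$
The integrals involve only $e^s\in[L/6,eL/6]$. On this range, for large $n$, we have $\Delta_n(e^s)\le n^{-1/4}$ and $\nu(e^s)\ge\nu(L)/8$.

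Let $m=L\wedge\nu(L)$ and $N\le N_n(\nu)$, so that $\kappa N\le m/16$. On $\Omega_n$, Lemma 6.4 and (7) yield
$$|\hat\theta_{n,N}-\theta|\le Cr_{n,N}+Cb(L)e^{-m/16}+4(L+1)n^{-3/16}.$$
Since $\Lambda(m)\le h_1\{1+\log(1+m)\}$, we have
$$r_{n,N}\ge b(T_n)\ge c\,b(L)(1+m)^{-\lambda_0h_1}\ge cL^{-C}.$$
The last two error terms are therefore at most $Cr_{n,N}$, which proves the first assertion. The second follows from (7) and the bound $\Lambda(m)-\Lambda(N_n(\nu))\le h_1\{1+\log(16\kappa)\}$. $\square$

### 6.3 Proof of Theorem 4.1

Let $\gamma=\rho\beta$ and $\mathbb C_+=\{\operatorname{Re}\zeta>0\}$.

#### 6.3.1 Two extremal problems

Call a pair $(\vartheta,\chi)$ *admissible* if $\vartheta$ is real, $\chi$ is holomorphic in $\mathbb C_+$ with $|\chi(\zeta)|\le|\zeta|^\gamma$, and $e^\zeta\{\vartheta+\chi(\zeta)\}$ is bounded in $\mathbb C_+$ by a polynomial in $|\zeta|$.

**Lemma 6.5.** *The maximum of $|\vartheta|$ over admissible pairs is $1/\|V^\gamma\|$. It is attained with $\chi$ real on $(0,\infty)$.*

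*Proof.* We use the following theorem of Sarason [1967]. If $u$ is an inner function and $\Psi_0\in H^\infty$, then the compression to $H^2\ominus uH^2$ of multiplication by $\Psi_0$ has norm $\min_{g\in H^\infty}\|\Psi_0+ug\|_\infty$.

Work in $\mathbb C_+$, with $u(\zeta)=e^{-\zeta}$ and $\Psi_0(\zeta)=\Gamma(\gamma)^{-1}\int_0^1e^{-\zeta x}x^{\gamma-1}dx$. The Laplace transform identifies $L^2(0,1)$ with $H^2\ominus uH^2$, and $V^\gamma$ with the compression. Thus
$$\|V^\gamma\|=\min_{g\in H^\infty}\|\Psi_0+e^{-\zeta}g\|_\infty.\tag{13}$$
Note also that the function
$$e^\zeta\{1-\zeta^\gamma\Psi_0(\zeta)\}=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-x}(x+\zeta)^{\gamma-1}dx$$
is polynomially bounded in $\mathbb C_+$.

Let $\Psi=\Psi_0+e^{-\zeta}g$ attain (13). After averaging with $\overline{\Psi(\bar\zeta)}$, we may assume that it is real on $(0,\infty)$. Then $\vartheta=1/\|V^\gamma\|$ and $\chi=-\vartheta\zeta^\gamma\Psi$ form an admissible pair.

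Conversely, let $(\vartheta,\chi)$ be admissible with $\vartheta\ne0$. Put $\Psi=-\chi/(\vartheta\zeta^\gamma)$ and
$$g=e^\zeta(\Psi-\Psi_0)=\zeta^{-\gamma}e^\zeta\{1-\zeta^\gamma\Psi_0-(\vartheta+\chi)/\vartheta\}.$$
The first expression is bounded for $0<\operatorname{Re}\zeta\le1$, and the second is polynomially bounded for $\operatorname{Re}\zeta\ge1$. By the Phragmén–Lindelöf principle, $g\in H^\infty$. Hence $\|V^\gamma\|\le\|\Psi\|_\infty\le1/|\vartheta|$. $\square$

The second problem accounts for the growth of the noise level $\Delta_n(t)$ with $t$. We solve it by superposing equilibrium measures, an idea due to Buyarov and Rakhmanov [1999]. Put
$$G(z,x)=\log\Big|\frac{z+x}{z-x}\Big|,\qquad a=I_\beta^{1/\beta}<1,\qquad A=\frac{a\beta}{\pi(1+\beta)}.$$

**Lemma 6.6.** *There is a measure $\mu$ on $(0,a)$ with infinite mass, a positive density at most $C/x$, and $\int2x\,\mu(dx)=A$, whose potential $U(z)=\int G(z,x)\mu(dx)$ satisfies $0\le U\le1/2$ in $\mathbb C_+$ and*
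$$U(y)\ge(1-y^\beta)/2\quad\text{for }y>0,\qquad\text{with equality for }y\le a.$$

*Proof.* For $r>0$, let $\mu_r$ have density $2r/(\pi^2x\sqrt{r^2-x^2})$ on $(0,r)$, and let $U_r$ be its potential. Differentiation in $v$ shows that
$$\int_0^{\pi/2}\log\frac{1+v\sin x}{1-v\sin x}\,\frac{dx}{\sin x}=\pi\arcsin v,\qquad|v|<1.$$
This identity extends analytically to $\operatorname{Im}v>0$. Taking real parts of boundary values, we get $U_r(y)=\frac2\pi\arcsin\min(1,r/y)$ for $y>0$.

Let $\mu=\int_0^a\mu_r\,d(r^\beta)/(2I_\beta)$. The mixing measure has mass $1/2$ on $(0,a)$. Integration by parts gives
$$\int_0^\infty\{1-U_r(y)\}\frac{d(r^\beta)}{2I_\beta}=\frac{y^\beta}{\pi I_\beta}\int_0^1\frac{v^\beta\,dv}{\sqrt{1-v^2}}=\frac{y^\beta}2.$$
The integrand on the left is nonnegative and vanishes for $r\ge y$. This proves the assertion on $U(y)$.

Since $0\le G(z,x)\le G(|z|,x)$ and $U_r\le1$, we have $0\le U\le1/2$. The identity $\int2x\,\mu_r(dx)=2r/\pi$ gives $\int2x\,\mu(dx)=A$. Each $\mu_r$ has infinite mass. Finally, the density of $\mu$ is a constant times $x^{-1}\int_x^ar^\beta(r^2-x^2)^{-1/2}dr$, and splitting this integral at $r=2x$ shows that it is bounded. $\square$

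The function $U$ is continuous in $\mathbb C_+$ and harmonic off $(0,a]$. It tends to $0$ at nonzero points of the imaginary axis, and $U(z)=A\operatorname{Re}(1/z)+O(|z|^{-3})$ at infinity.

With $t=e^s$, we use the variables
$$z=(t/L)^{1/\beta},\qquad\zeta=(\tau_n/t)^{1/\beta}=AL/z.\tag{14}$$
Each of them maps the strip $|\operatorname{Im}s|<\alpha$ conformally onto $\mathbb C_+$.

#### 6.3.2 Upper bound

Coverage follows from Lemma 6.1. To bound the length, choose for each $n$ any sample with $\Theta_n\neq\emptyset$ and any two points of $\Theta_n$. Write half their difference as $\vartheta_nb(\tau_n)$, and let $R$ be half the difference of the associated functions $\tilde q$. We must show that $\limsup|\vartheta_n|\le1/\|V^\gamma\|$.

Define
$$f_n(s)=\frac{L\{R(s+1/L)-R(s)\}}{b(\tau_n)}=\vartheta_n+\chi_n(s).$$
This function is holomorphic in the half-strip of (4). By the monotonicity of $b$ and (7),
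$$|\chi_n|\le\frac{b(\tau_n|\zeta|^{-\beta})}{b(\tau_n)}\le C|1+\zeta|^{\beta\lambda_0}.\tag{15}$$
So, for a suitable $C\ge1$, the function $g_n=f_n/\{C(1+|\vartheta_n|)(1+\zeta)^{\beta\lambda_0}\}$ is bounded by one.

Let $z_0=(t_1/L)^{1/\beta}$. The segment $z\in[z_0,a]$ corresponds to $t\in[t_1,I_\beta L]$. There, (5) and Lemma 6.6 give
$$|f_n|\le L^Ce^{(t-L)/2}=L^Ce^{-LU(z)}.$$
Since $U\ge(1-I_\beta)/2>0$ on the segment, we have $\log|g_n|\le-L_*U$ there, with $L_*=L-C\log L$.

Let $\omega(z)=\frac2\pi\arg\frac{z+iz_0}{z-iz_0}$. This function is positive and harmonic in $\mathbb C_+$, equals one on $|z|=z_0$, and is $O(z_0/|z|)$. On the domain $\{z\in\mathbb C_+:|z|>z_0\}\setminus[z_0,a]$, the function
$$\log|g_n|+L_*U-\tfrac L2\,\omega$$
is subharmonic and bounded above. Its upper limit is nonpositive at all but finitely many boundary points. By the maximum principle it is nonpositive.

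Fix $\zeta\in\mathbb C_+$ and take $z=AL/\zeta$. Then $L_*U(z)\to\operatorname{Re}\zeta$ and $L\omega(z)=O(z_0)\to0$. Viewing $\chi_n$ as a function of $\zeta$, we obtain
$$|\vartheta_n+\chi_n(\zeta)|\le C(1+|\vartheta_n|)\,|1+\zeta|^{\beta\lambda_0}\,e^{-\operatorname{Re}\zeta+o(1)}.\tag{16}$$
Taking one large real $\zeta$ in (15) and (16) shows that $\vartheta_n$ is bounded.

By Montel's theorem, every subsequence has a further subsequence along which $\vartheta_n\to\vartheta$ and $\chi_n\to\chi$ locally uniformly in $\mathbb C_+$. By (15) and regular variation, $|\chi(\zeta)|\le|\zeta|^\gamma$. By (16), the pair $(\vartheta,\chi)$ is admissible. Lemma 6.5 gives $|\vartheta|\le1/\|V^\gamma\|$, as required.

Take the midpoint to be $\theta_1$ when $\Theta_n$ is empty. Its risk exceeds the maximal half-length by at most $\theta_2/n=o(b(\tau_n))$.

#### 6.3.3 Lower bound

Fix $\epsilon\in(0,1)$. Put $L'=(1+4\epsilon)L$ and $\tau_n'=(1+4\epsilon)^{1+\beta}\tau_n$, and use $L',\tau_n'$ in place of $L,\tau_n$ in (14). Constants may now depend on $\epsilon$.

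*Step 1: a Blaschke product below the noise level.* For $j\ge1$, define $x_j$ by $L'\mu((x_j,a))=j$. Put $y_j=x_j/(AL')$ and
$$\mathcal B_n=\prod_j\frac{z-x_j}{z+x_j}=\prod_j\frac{1-y_j\zeta}{1+y_j\zeta}.$$
By monotonicity, $|\sum_jx_j-L'\int x\,d\mu|\le a$. Thus $2\sum_jy_j\to1$ and $\max_jy_j\to0$. It follows that $e^\zeta\mathcal B_n\to1$ uniformly on compact subsets of the $\zeta$-plane.

For $y>0$, the set $J_v=\{x>0:G(y,x)>v\}$ is the interval $(y\tanh\frac v2,\,y\coth\frac v2)$. It contains at least $L'\mu(J_v)-1$ of the $x_j$, and $\mu(J_v)\le Ce^{-v}$ for $v\ge1$. Integrating over $0<v<\log L$ gives
$$\sum_jG(y,x_j)\ge L'U(y)-\log L-C.$$
By Lemma 6.6,
$$|\mathcal B_n|\le CL\,e^{(t-L')/2}\qquad\text{for all real }t>0.\tag{17}$$

*Step 2: transplanting the extremal pair.* Let $(\vartheta,\chi)$ be the extremal pair of Lemma 6.5, with $\vartheta=1/\|V^\gamma\|$. Set
$$\vartheta_*=\frac\vartheta{1+\epsilon},\qquad\chi_*=\frac\chi{1+\epsilon}\Big(1-\frac{\epsilon e^{-\zeta}}{\epsilon+\zeta}\Big).$$
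Since $|1-e^{-\zeta}|\le|\zeta|$, we have $|\chi_*|\le|\zeta|^{\gamma+1}/|\epsilon+\zeta|$, and $(\vartheta_*,\chi_*)$ is admissible.

Fix an integer $m\ge\gamma+1$. For $\epsilon'\in(0,1)$, put $W=e^\zeta\mathcal B_n/(1+\epsilon'\zeta)$. Let $Q$ be the Taylor polynomial of degree $m-1$ at $0$ of $(1+\zeta)^m(1/W-1)$, and put
$$\widetilde W=W\,\{1+Q(\zeta)(1+\zeta)^{-m}\},\qquad f_n=(\vartheta_*+\chi_*)\widetilde W.$$
Then $\widetilde W=1+O(\zeta^m)$ at $0$. As $n\to\infty$ and $\epsilon'\to0$, the coefficients of $Q$ tend to $0$, and $(\widetilde W-1)/\zeta^m\to0$ uniformly on bounded subsets of $\overline{\mathbb C}_+$. By admissibility,
$$|f_n|\le C(1+|\zeta|)^C|\mathcal B_n|\qquad\text{in }\mathbb C_+.\tag{18}$$

Let $\gamma'=\min(\gamma,1)/2$ and $\Xi(\zeta)=\zeta^{\gamma+1}(\epsilon+\zeta)^{-1}(1+\epsilon'\zeta)^{-\gamma'}$. We claim that, for a small fixed $\epsilon'$ and all large $n$,
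$$|f_n-\vartheta_*|\le(1+\epsilon)|\Xi|\qquad\text{in }\mathbb C_+.\tag{19}$$
Write $f_n-\vartheta_*=\chi_*\widetilde W+\vartheta_*(\widetilde W-1)$. On the imaginary axis $|e^\zeta\mathcal B_n|=1$, so $|\widetilde W|\le(1+\epsilon/2)/|1+\epsilon'\zeta|$. The upper boundary limits of $|\chi_*\widetilde W/\Xi|$ are therefore at most $1+\epsilon/2$.

The ratio $\vartheta_*|\widetilde W-1|/|\Xi|$ is at most $\epsilon/2$ on the imaginary axis. For large $|\zeta|$, this holds because $|\widetilde W-1|\le3$ and $|\Xi|\ge c|\zeta|^{\gamma/2}$ uniformly in $\epsilon'$. On the remaining bounded set, it follows from the convergence of $(\widetilde W-1)/\zeta^m$.

Finally, $(f_n-\vartheta_*)/\Xi$ is bounded near $0$ and, by (18), polynomially bounded in $\mathbb C_+$. The Phragmén–Lindelöf principle gives (19).

*Step 3: the two hypotheses.* We have
$$|\Xi|\le(\tau_n'/|t|)^\rho\min\{1,\ |\zeta|/\epsilon,\ (\epsilon'|\zeta|)^{-\gamma'}\}.$$
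Apply the uniform convergence theorem when $|t|/\tau_n'$ lies in a large compact subset of $(0,\infty)$, and Potter's bounds otherwise [Bingham et al., 1987, Theorems 1.5.2 and 1.5.6]. For large $n$ and all $|t|\ge1$, this gives $b(\tau_n')|\Xi|\le(1+\epsilon)b(|t|)$.

Let $\delta=b(\tau_n')/(1+\epsilon)^2$. By (19), the functions $\pm\delta(f_n-\vartheta_*)$, viewed as functions of $s$, satisfy (4). They are real for real $s$. Fix $\theta_0\in(\theta_1,\theta_2)$ and define
$$q_\pm(s)=\theta_0\{s+r_\pm(s)\},\qquad r_\pm(s)=\pm\frac\delta{\theta_0}\int_0^{s\vee0}f_n(y)\,dy.$$
Write $r$ for either function. By (17) and (18),
$$|r(s)|+|r'(s)|\le L^Ce^{(t-L')/2}\le L^Cn^{-3\epsilon/2},\qquad1\le t\le(1+\epsilon)L.\tag{20}$$
For larger $t$, we have $\theta_0|r'|\le\delta\vartheta_*+b(L)\to0$. Hence, for large $n$, the functions $q_\pm$ are increasing. They define members of $\mathcal A(b,\alpha)$ with indices $\theta_0\pm\delta\vartheta_*$.

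After the change of variable $s\mapsto s+r(s)$, the squared Hellinger distance between the laws of $Z$ and $Z+r(Z)$ is
$$\int\big(1-\sqrt{\varrho(s)}\big)^2p(s)\,ds,\qquad\varrho=(1+r')\exp\{r-e^s(e^r-1)\}.$$
Let $s_*=\log\{(1+\epsilon)L\}$. For $s\le s_*$, (20) gives $|\varrho-1|\le L^Ce^{(t-L')/2}$. Since $p(s)\,ds=e^{-t}dt$, this range contributes at most $L^Cn^{-1-4\epsilon}$. The remaining range contributes at most
$$\mathbb P(Z>s_*)+\mathbb P(Z>s_*+r(s_*))=O(n^{-1-\epsilon}).$$
Both bounds are $o(1/n)$. The total variation distance between the $n$-samples from $q_+$ and $q_-$ therefore tends to zero.

It follows that every estimator has risk at least $(1-o(1))\delta\vartheta_*$ under one of the two hypotheses. Likewise, an interval with asymptotic coverage above $1/2$ contains both indices with probability bounded away from zero. Since
$$\delta\vartheta_*\sim(1+\epsilon)^{-3}(1+4\epsilon)^{-\rho(1+\beta)}\frac{b(\tau_n)}{\|V^\gamma\|},$$
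letting $\epsilon\to0$ completes the proof. $\square$

### 6.4 Proofs of Theorem 5.1 and Proposition 5.2

Let $N=N_n(\nu)$. On the event of Theorem 3.1, the intervals with $j\le N$ all contain $\theta$, so $\hat N\ge N$. The intervals with indices $N$ and $\hat N$ then intersect, and $r_{n,\hat N}\le r_{n,N}$. Hence
$$|\hat\theta_{n,\hat N}-\theta|\le3C_0r_{n,N}\le3C_0C_1b(T_n(\nu)).$$
This proves Theorem 5.1.

For Proposition 5.2, take the two distributions of Theorem 2.1. Consider the event that $\tilde\theta_n$ is within $c\,b(T_n(\nu))$ of the index of $F_{0,n}$. By assumption, its probability under $F_{0,n}$ tends to one. By the total variation bound, so does its probability under $F_{1,n}$. On this event, $\tilde\theta_n$ is at distance at least $c\,b(T_n(\nu))$ from the index of $F_{1,n}$. $\square$
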